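# Solving the General Split Common Fixed-Point Problem of Quasi-Nonexpansive Mappings at Rates Governed by Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between real Hilbert spaces. We study the problem
$$\text{find } x\in\bigcap_{i=1}^pF(U_i),\quad y\in\bigcap_{j=1}^rF(T_j)\quad\text{such that}\quad Ax=By,\tag{1}$$
under the hypotheses of Zhao and He [Filomat 31 (2017), 559–573]: a solution exists, $U_i$ and $T_j$ are quasi-nonexpansive, and $U_i-I$ and $T_j-I$ are demiclosed at the origin. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $[A\ \ {-B}]$, and let $R$ be the initial distance to the solution set. We give a strongly convergent algorithm that knows none of these numbers and applies each of $A,B,A^*,B^*$ twice per iteration. Its iterates meet any prescribed decreasing fixed-point tolerances, and for every $N$, all but at most $N-1$ of them satisfy
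$$\|Ax_k-By_k\|\le R\,(\sigma_1^{-2}+\dots+\sigma_N^{-2})^{-1/2}.$$
For nonexpansive mappings, averaging $N$ iterates gives the bound $R(\sigma_1^{-1}+\dots+\sigma_N^{-1})^{-1}$. Among deterministic methods, and for small fixed-point tolerances, both bounds are optimal for every prescribed decay of the singular values, up to absolute factors in the residual and in the number of operator applications. A second algorithm covers $B=I$ with a bound in terms of the singular values of $A$ alone. Both algorithms store a growing number of vectors.

*Keywords:* split common fixed-point problem, quasi-nonexpansive mapping, singular values, strong convergence, optimal rate.

## 1. Introduction

All spaces in this paper are real Hilbert spaces, $I$ is the identity, and $F(T)$ is the set of fixed points of a mapping $T$.

The split feasibility problem of Censor and Elfving [4] asks for a point of one closed convex set whose image under $A$ lies in another. Censor and Segal [5] replaced the sets by common fixed-point sets, which gives (1) with $B=I$. Moudafi [13] introduced the second operator $B$. The stepsizes in [5, 13] depend on operator norms.

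Building on an idea of López et al. [12], Zhao and He [20] removed this dependence. Their first parallel algorithm is
$$\begin{cases}u_k=x_k-\gamma_kA^*(Ax_k-By_k),& x_{k+1}=\alpha_k^0u_k+\sum_{i=1}^p\alpha_k^iU_iu_k,\\ v_k=y_k+\gamma_kB^*(Ax_k-By_k),& y_{k+1}=\beta_k^0v_k+\sum_{j=1}^r\beta_k^jT_jv_k,\end{cases}\tag{2}$$
where the convex weights stay away from zero, $\gamma_k\in(\epsilon,2\tau_k-\epsilon)$, and
$$\tau_k=\frac{\|Ax_k-By_k\|^2}{\|A^*(Ax_k-By_k)\|^2+\|B^*(Ax_k-By_k)\|^2}.$$
Their main result [20, Theorem 3.3] states that the iterates converge weakly to a solution, are asymptotically regular, and satisfy $e_k:=\|Ax_k-By_k\|\to0$. In [20, Remark 3.8] they ask for fast algorithms that converge strongly.

Strong convergence by itself is known for several versions of (1); see [17, 19, 21] and the general principle in [2]. Linear convergence of CQ-type methods is known under additional regularity assumptions [3]. Without such assumptions, the estimates for quasi-nonexpansive mappings that we know of still contain the operator norm, even when the algorithm does not. For example, put $G=[A\ \ {-B}]$. Summing inequality (26) of [20] with $\gamma_k=\tau_k$ gives
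$$\sum_k\frac{e_k^2}{\|G\|^2}\le R^2,\qquad\text{hence}\qquad\min_{1\le k\le N}e_k\le\frac{\|G\|R}{\sqrt N}.\tag{3}$$

Our main result, Theorem 3.4, replaces the norm in (3) by the successive singular values. Under the hypotheses of [20], Algorithm 1 converges strongly to the solution nearest to the starting point. Its residuals, arranged in decreasing order $e_1^*\ge e_2^*\ge\cdots$, satisfy
$$\sum_{j\ge1}\Big(\frac{e_j^*}{\sigma_j(G)}\Big)^2\le R^2.\tag{4}$$
Theorem 3.5 gives a further gain for nonexpansive mappings. The resulting residuals after $N$ iterations are as follows.

| Operator $G$ | Estimate (3) | Best iterate | Average (nonexpansive case) |
|---|---|---|---|
| bounded, any $m<N$ | $\sigma_1R/\sqrt N$ | $\sigma_{m+1}R/\sqrt{N-m}$ | $\sigma_{m+1}R/(N-m)$ |
| $\sigma_j=O(j^{-\alpha})$ | $O(N^{-1/2})$ | $O(N^{-1/2-\alpha})$ | $O(N^{-1-\alpha})$ |
| geometrically decaying $\sigma_j$ | $O(N^{-1/2})$ | geometric | geometric |
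| rank less than $N$ | $O(N^{-1/2})$ | $0$ | $0$ |

If $B=I$ on an infinite-dimensional space, then $G$ is not compact even when $A$ is. Algorithm 2 therefore treats $G=G_0+K$, where $G_0$ is explicitly known. It applies $K$ and $K^*$ a number of times governed by the singular values of $K$ (Theorem 3.6). Theorem 3.7 gives the lower bounds for deterministic methods.

Several ingredients come from earlier work.

- For linear equations, bounds in terms of singular values are classical for conjugate gradients [1, 18].
- Algorithm 1 combines Haugazeau's projections [2, 9] with orthogonal residuals, as in Craig's method [6] and sequential subspace methods [16], and with one step of Golub–Kahan type [8]. The averaging is residual smoothing [22].
- The closest work with constraints that we know is that of Karmarkar, O'Carroll and Sidford [11] on finite-dimensional bilinear games. They learn a low-rank model of the matrix and charge failed steps to a Frobenius-type norm. Algorithm 2 uses this idea.
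- Large singular values of a matrix can also be removed by randomized preprocessing, at a cost that depends on the dimension [14].
- Our lower bounds use the resisting-oracle technique; see [15] for linear equations.

To our knowledge, the new point is that each singular value can be accounted for separately in the presence of arbitrary quasi-nonexpansive constraints, deterministically and in any dimension. The key step is Lemma 3.2.

## 2. Preliminaries

We work in $H=H_1\times H_2$ and write $z=(x,y)$, so that $Gz=Ax-By$ and $G^*w=(A^*w,-B^*w)$. The metric projection onto a nonempty closed convex set $C$ is $P_C$.

- A mapping $T$ is *nonexpansive* if $\|Tx-Tx'\|\le\|x-x'\|$ for all $x,x'$.
- It is *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\|Tx-q\|\le\|x-q\|$ for all $x$ and all $q\in F(T)$. Then $F(T)$ is closed and convex [7].
- $T-I$ is *demiclosed at the origin* if $x_k\rightharpoonup x$ and $Tx_k-x_k\to0$ imply $Tx=x$. It is classical that this holds for nonexpansive $T$.

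From now on $U_i:H_1\to H_1$ and $T_j:H_2\to H_2$ are quasi-nonexpansive, and the solution set $\Gamma$ of (1) is nonempty. We fix $z_0\in H$ and put
$$z^*=P_\Gamma z_0,\qquad R=\|z_0-z^*\|.$$
The mappings $S_i(x,y)=(U_ix,y)$ and $S_{p+j}(x,y)=(x,T_jy)$ are quasi-nonexpansive on $H$. The *fixed-point residual* is
$$\rho(z)=\max_{1\le i\le p+r}\|S_iz-z\|.$$
Computing it takes one *sweep*, that is, one evaluation of each $U_i$ and each $T_j$.

The singular values (approximation numbers) of a bounded operator $K$ are
$$\sigma_j(K)=\inf\{\|K-K'\|:\operatorname{rank}K'<j\}.$$
For compact $K$ these are the usual singular values. We write $\sigma_j=\sigma_j(G)$. The definition gives $\sigma_{2m+1}^2\le\sigma_{m+1}(A)^2+\sigma_{m+1}(B)^2$.

For a nonincreasing sequence $s=(s_j)$ of nonnegative numbers, put
$$\Phi_N(s)=\Big(\sum_{j=1}^Ns_j^{-2}\Big)^{-1/2},\qquad\Psi_N(s)=\Big(\sum_{j=1}^Ns_j^{-1}\Big)^{-1},$$
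both being $0$ if $s_N=0$. Dropping the first $m<N$ terms gives
$$\Phi_N(s)\le\frac{s_{m+1}}{\sqrt{N-m}},\qquad\Psi_N(s)\le\frac{s_{m+1}}{N-m}.\tag{5}$$

**Example 2.1.** If $\sum_j\sigma_j^\nu\le S^\nu$ for some $\nu>0$, the power mean inequality gives $\Phi_N(\sigma)\le SN^{-1/2-1/\nu}$ and $\Psi_N(\sigma)\le SN^{-1-1/\nu}$. One may take $\nu=2$ whenever $A$ and $B$ are integral operators with square-integrable kernels.

**Lemma 2.2.** *Let $(v_i)_{i=1}^n$ and $(w_i)_{i=1}^n$ be orthonormal families. If $\langle Kv_i,w_j\rangle=0$ for $i\ne j$ and $\langle Kv_i,w_i\rangle\ge a\ge0$ for all $i$, then $\sigma_n(K)\ge a$.*

*Proof.* An operator $K'$ of rank less than $n$ annihilates some unit vector $v=\sum_i\lambda_iv_i$. Then
$$\|K-K'\|^2\ge\|Kv\|^2\ge\sum_i\langle Kv,w_i\rangle^2\ge a^2\sum_i\lambda_i^2=a^2.\qquad\square$$

For $c,u\in H$ let $D(c,u)=\{q:\langle q-u,c-u\rangle\le0\}$. If $u=P_Cc$, then $C\subset D(c,u)$. Expanding the square gives
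$$\|q-c\|^2\ge\|u-c\|^2+\|q-u\|^2\qquad(q\in D(c,u)).\tag{6}$$
If $\rho(u)>0$, take the first $i$ with $\|S_iu-u\|=\rho(u)$ and put
$$Q(u)=\{q:\|S_iu-q\|\le\|u-q\|\}.$$
This half-space contains $\Gamma$, and its distance from $u$ is $\rho(u)/2$.

Both algorithms use the following form of Haugazeau's iteration.

**Inner loop** with anchor $c$, closed convex set $M$ and tolerance $\delta>0$. Put $M_0=M$. For $l=0,1,\dots$, as long as $M_l\neq\emptyset$, compute $u_l=P_{M_l}c$. If $\rho(u_l)\le\delta$, return $u_l$. Otherwise put
$$M_{l+1}=M\cap D(c,u_l)\cap Q(u_l).$$

**Lemma 2.3.** *Whenever the objects involved are defined,*
$$M\cap\Gamma\subset M\cap\bigcap_{i<l}Q(u_i)\subset M_l,\qquad\|u_l-c\|^2\ge\|u_0-c\|^2+\frac{l\delta^2}4.$$

*Proof.* The inclusions follow by induction, since $M_l\subset D(c,u_l)$. The point $u_{l+1}$ lies in $Q(u_l)$, so $\|u_{l+1}-u_l\|>\delta/2$. It also lies in $D(c,u_l)$, and (6) gives the inequality. $\square$

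**Lemma 2.4.** *Let all $U_i-I$ and $T_j-I$ be demiclosed at the origin. If $\rho(z_k)\to0$, $Gz_k\to0$ and $\limsup_k\|z_k-z_0\|\le R$, then $z_k\to z^*$.*

*Proof.* The sequence is bounded. Every weak cluster point lies in $\Gamma$ and within distance $R$ of $z_0$, so it equals $z^*$. Thus $z_k-z_0\rightharpoonup z^*-z_0$. Together with $\limsup_k\|z_k-z_0\|\le\|z^*-z_0\|$, this gives strong convergence. $\square$

## 3. Algorithms without Prior Knowledge of Singular Values

We first state the two algorithms. In both, $(\delta_k)_{k\ge1}$ is any nonincreasing sequence of positive numbers tending to zero.

### 3.1. Subspace Algorithm

**Algorithm 1.** Put $W_1=\{0\}\subset H_3$. For $k\ge1$, let
$$L_k=(G^*W_k)^\perp=\{z\in H:Gz\perp W_k\}.$$
Let $z_k=(x_k,y_k)$ be the point returned by the inner loop with anchor $z_0$, set $L_k\cap D(z_0,z_{k-1})$ and tolerance $\delta_k$. Then compute
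$$\begin{cases}\xi_k=Ax_k-By_k,\\ d_k=P_{L_k}G^*\xi_k,\\ W_{k+1}=W_k+\operatorname{span}\{\xi_k,\,Gd_k\}.\end{cases}\tag{7}$$

### 3.2. Algorithm for a Partly Known Operator

Suppose that $G=G_0+K$, where $G_0$ is an explicitly known bounded operator, and that only applications of $K$ and $K^*$ are counted. The main example is $B=I$, with $G_0(x,y)=-y$ and $K(x,y)=Ax$.

**Algorithm 2.** Choose $t_0>0$ and a nonincreasing positive sequence $\varepsilon_k\to0$. The algorithm keeps a centre $c$, a radius $t$, an index $k$, and finite-dimensional subspaces $V\subset H$ and $W\subset H_3$ on which $K$ and $K^*$, respectively, are stored. Initially $c=z_0$, $t=t_0$, $k=1$, and $V,W$ are zero.

To *deflate* with a pair $(v,w)$ means to normalize both vectors, add $v,K^*w$ to $V$, add $w,Kv$ to $W$, and halve $t$.

At the start of each round, put $E=P_{W^\perp}KP_{V^\perp}$. The finite-rank operator $K-E=KP_V+P_WKP_{V^\perp}$ is known. Compute $Kc$ and form the affine model
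$$g(z)=G_0z+Kc+(K-E)(z-c)=Gz-E(z-c).\tag{8}$$
Run the inner loop with anchor $c$, set $D(z_0,c)\cap\{z:\|g(z)\|\le\varepsilon_k\}$ and tolerance $\delta_k$. Interrupt it, before evaluating $\rho(u_l)$, if $M_l=\emptyset$ or $\|u_l-c\|>t$.

If the loop returns a point $u$, compute $Gu$.

- **(a)** If $\|Gu\|\le2\varepsilon_k$, output $z_k=u$, increase $k$ by one and halve $t$.
- **(b)** Otherwise, deflate with $(P_{V^\perp}(u-c),\,Gu-g(u))$.

If the loop is interrupted at index $l$, put
$$\Pi=D(z_0,c)\cap\bigcap_{i<l}Q(u_i),\qquad Z=\{z\in\Pi:\|z-c\|\le t\}.$$
If $Z=\emptyset$, let $h=0$. Otherwise let $h$ be the element of least norm in $g(Z)$, normalized to length one. Compute $K^*h$, which gives $G^*h$ and $E^*h$.

- **(c)** If $\|E^*h\|>\varepsilon_k/t$, deflate with $(E^*h,\,P_{W^\perp}h)$.
- **(d)** Otherwise, replace $c$ by the projection of $z_0$ onto $\Pi\cap\{G^*h\}^\perp$ and double $t$.

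### 3.3. Convergence and Optimality

**Lemma 3.1.** *Algorithm 1 is well defined, and*
$$\|z_k-z_0\|\le R,\qquad\sum_{k\ge1}\|z_k-z_{k-1}\|^2\le R^2.\tag{9}$$
*Its first $N$ iterations use at most $N+4R^2/\delta_N^2$ sweeps.*

*Proof.* Clearly $\Gamma\subset\ker G\subset L_k$. Suppose that $\Gamma\subset D(z_0,z_{k-1})$, which holds for $k=1$ because $D(z_0,z_0)=H$. By Lemma 2.3, every set $M_l$ in the $k$th inner loop contains $\Gamma$. Hence $u_l$ exists and $\|u_l-z_0\|\le R$. The inequality in that lemma forces the loop to stop at some index $l_k$, and then $\Gamma\subset M_{l_k}\subset D(z_0,z_k)$. This completes the induction.

Both $u_0$ and $z_k$ lie in $D(z_0,z_{k-1})$. So (6) and Lemma 2.3 give
$$\max\Big\{\|z_k-z_{k-1}\|^2,\ \frac{l_k\delta_k^2}4\Big\}\le\|z_k-z_0\|^2-\|z_{k-1}-z_0\|^2.$$
Summing proves (9) and $\sum_{k\le N}l_k\le4R^2/\delta_N^2$. The $k$th loop uses $l_k+1$ sweeps. $\square$

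Put $e_k=\|\xi_k\|$ and $\Omega=\{k\ge1:e_k\ne0\}$.

**Lemma 3.2.** *The vectors $\xi_k$ are mutually orthogonal. If $J\subset\Omega$ has $N$ elements, then $\sigma_N>0$, and $J$ can be enumerated as $k_1,\dots,k_N$ so that*
$$e_{k_j}\le\sigma_j\,\|z_{k_j+1}-z_{k_j}\|\qquad(1\le j\le N).\tag{10}$$

*Proof.* Since $z_k\in L_k$, we have $\xi_k\in W_{k+1}\cap W_k^\perp$. These subspaces are mutually orthogonal, which proves the first assertion.

Let $k\in\Omega$. For every $z\in L_k$,
$$\langle d_k,z\rangle=\langle G^*\xi_k,z\rangle=\langle\xi_k,Gz\rangle.\tag{11}$$
We use this identity three times.

- With $z=z_k$ it gives $\langle d_k,z_k\rangle=e_k^2$. In particular $d_k\ne0$.
- With $z=d_k$ it gives $\|d_k\|^2\le e_k\|Gd_k\|$.
- With $z\in L_{k+1}\subset L_k$ it gives $d_k\perp L_{k+1}$, because $\xi_k\in W_{k+1}$.

Put $v_k=d_k/\|d_k\|$ and $b_k=\|Gv_k\|$. Then $\|d_k\|\le b_ke_k$, so $b_k>0$. Since $z_{k+1}\in L_{k+1}$,
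$$e_k^2=\langle d_k,z_k-z_{k+1}\rangle\le b_ke_k\|z_{k+1}-z_k\|.$$
Therefore
$$e_k\le b_k\|z_{k+1}-z_k\|.\tag{12}$$

The vectors $v_k\in L_k\cap L_{k+1}^\perp$ are orthonormal. Their images are mutually orthogonal as well: $Gv_k\perp W_k$ because $v_k\in L_k$, and $Gv_k\in W_{k+1}$ by (7).

Enumerate $J$ so that $b_{k_1}\ge\dots\ge b_{k_N}$. Lemma 2.2, applied to $v_{k_i}$ and $Gv_{k_i}/b_{k_i}$ for $i\le j$, gives $\sigma_j\ge b_{k_j}>0$. Now (10) follows from (12). $\square$

**Remark 3.3.** An iteration of Algorithm 1 computes $Gz_k$, $G^*\xi_k$, $Gd_k$ and $G^*Gd_k$. The inner loop makes no call to $G$ or $G^*$. It projects onto the intersection of $L_k$ with at most three half-spaces, which is explicit once an orthonormal basis of $G^*W_k$ is stored. That basis has at most $2k-2$ vectors.

Algorithm 2 solves convex subproblems involving $G_0$. In the case $B=I$ these reduce to finite-dimensional problems, since the rest of the model has finite rank. Our counts do not include this auxiliary work.

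**Theorem 3.4.** *Let $U_i$ and $T_j$ be quasi-nonexpansive, let $U_i-I$ and $T_j-I$ be demiclosed at the origin, and let $\Gamma\ne\emptyset$. Then the sequence generated by Algorithm 1 has the following properties.*

*(i) It converges strongly to $P_\Gamma z_0$, and $\sum_k\|z_{k+1}-z_k\|^2\le R^2$.*

*(ii) Let $e_j^*$ be the $j$th largest of the numbers $\|Ax_k-By_k\|$, $k\ge1$. Then $e_j^*=0$ whenever $\sigma_j=0$, and*
$$\sum_{j:\,\sigma_j>0}\Big(\frac{e_j^*}{\sigma_j}\Big)^2\le R^2.$$

*(iii) For every $N\ge1$, all but at most $N-1$ indices $k\ge1$ satisfy*
$$\|Ax_k-By_k\|\le R\,\Phi_N(\sigma)\le\min_{0\le m<N}\frac{\sigma_{m+1}R}{\sqrt{N-m}}.$$

*(iv) For every $k\ge1$, $\rho(z_k)\le\delta_k$. The first $N$ iterations use at most $2N$ applications of each of $A,B,A^*,B^*$ and at most $N+4R^2/\delta_N^2$ sweeps.*

*Proof.* Part (iv) follows from the stopping rule, Lemma 3.1 and Remark 3.3.

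By (12), $e_k\le\|G\|\,\|z_{k+1}-z_k\|$, so $e_k\to0$ by (9). Hence the numbers $e_j^*$ are well defined, and (i) follows from (9) and Lemma 2.4.

Suppose that $e_N^*>0$, and let $J$ consist of the indices of the $N$ largest residuals. By Lemma 3.2 and (9), we have $\sigma_N>0$ and
$$\sum_{j=1}^N\frac{e_{k_j}^2}{\sigma_j^2}\le\sum_{k\in J}\|z_{k+1}-z_k\|^2\le R^2.\tag{13}$$
The weights $\sigma_j^{-2}$ are nondecreasing. By the rearrangement inequality, the left side does not increase when the residuals are put in decreasing order. Thus $\sum_{j\le N}(e_j^*/\sigma_j)^2\le R^2$ whenever $e_N^*>0$, which proves (ii).

Since $e_j^*\ge e_N^*$ for $j\le N$, it follows that $e_N^*\le R\Phi_N(\sigma)$. Together with (5), this proves (iii). $\square$

For example, $\delta_k=\delta_1/\sqrt k$ gives $O(N)$ sweeps in $N$ iterations, the same order as (2). Smaller tolerances require no additional applications of the linear operators.

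**Theorem 3.5.** *Let $U_i$ and $T_j$ be nonexpansive, let $\Gamma\ne\emptyset$, and let $(z_k)$ be generated by Algorithm 1. For a set $J$ of $N$ positive indices, put $\delta=\max_{k\in J}\delta_k$ and*
$$\bar z_J=\sum_{k\in J}\lambda_kz_k,\qquad\lambda_k=\frac{e_k^{-2}}{\sum_{i\in J}e_i^{-2}}.$$
*If some $e_k$ with $k\in J$ vanishes, put all the weight on one such index instead. Then*
$$\|G\bar z_J\|\le R\,\Psi_N(\sigma),\qquad\rho(\bar z_J)^2\le2R\delta+\delta^2.$$
*If all the mappings are metric projections, then $\rho(\bar z_J)\le\delta$. For $J=\{N+1,\dots,2N\}$, the averages converge strongly to $P_\Gamma z_0$ as $N\to\infty$.*

*Proof.* For the first bound we may assume $J\subset\Omega$. Orthogonality of the $\xi_k$ gives
$$\|G\bar z_J\|^2=\sum_{k\in J}\lambda_k^2e_k^2=\Big(\sum_{k\in J}e_k^{-2}\Big)^{-1}.$$
By Lemma 3.2, inequality (13) holds for this set $J$ too. The Cauchy–Schwarz inequality now gives
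$$\sum_{j=1}^N\frac1{\sigma_j}=\sum_{j=1}^N\frac{e_{k_j}}{\sigma_j}\cdot\frac1{e_{k_j}}\le\frac R{\|G\bar z_J\|},$$
which is the first bound.

Write $\bar z=\bar z_J$. For every $u\in H$,
$$\|u-\bar z\|^2=\sum_{k\in J}\lambda_k\big(\|u-z_k\|^2-\|\bar z-z_k\|^2\big).$$
Taking $u=z_0$ shows that $\sum_k\lambda_k\|\bar z-z_k\|^2\le R^2$. Next take $u=S_i\bar z$. Nonexpansiveness gives $\|S_i\bar z-z_k\|\le\|\bar z-z_k\|+\delta$, so
$$\|S_i\bar z-\bar z\|^2\le2\delta\sum_k\lambda_k\|\bar z-z_k\|+\delta^2\le2R\delta+\delta^2.$$
For projections, $\rho$ is a maximum of distances to convex sets. It is therefore convex, and $\rho(\bar z)\le\delta$. The last assertion follows from Theorem 3.4(i). $\square$

**Theorem 3.6.** *Under the hypotheses of Theorem 3.4, Algorithm 2 outputs an infinite sequence $(z_k)$ that converges strongly to $P_\Gamma z_0$ and satisfies*
$$\|Ax_k-By_k\|\le2\varepsilon_k,\qquad\rho(z_k)\le\delta_k.$$
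*Put $\Lambda=(5R^2+2t_0^2)^{1/2}$. The number $n_k$ of rounds up to the output of $z_k$ satisfies*
$$n_k\le2\min_{m\ge0}\Big(m+\frac{\sigma_{m+1}(K)^2\Lambda^2}{\varepsilon_k^2}\Big)+2k+\log_2\frac\Lambda{t_0}.\tag{14}$$
*These rounds use at most $6n_k$ applications of $K$ or $K^*$ and at most $n_k+4\Lambda^2/\delta_k^2$ sweeps.*

*Proof.* Within a round, write $\varepsilon,\delta$ for the current tolerances. By Lemma 2.3, the inner loop ends after at most $1+4t^2/\delta^2$ sweeps.

*Step 1: the centres.* We show by induction that $\Gamma\subset D(z_0,c)$. This holds initially, and by (6) it implies $\|c-z_0\|\le R$.

Suppose that the loop is interrupted. Then $M_l$ contains no point within distance $t$ of $c$. By Lemma 2.3, $\Pi\cap\{\|g\|\le\varepsilon\}\subset M_l$, so $\|g\|>\varepsilon$ on $Z$. If $Z\ne\emptyset$, then $g(Z)$ is convex and weakly compact. Its element of least norm exists and has norm greater than $\varepsilon$. The projection inequality gives
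$$\langle h,g(z)\rangle>\varepsilon\qquad(z\in Z).$$
In case (d) it follows from (8) that
$$\langle G^*h,z\rangle=\langle h,g(z)\rangle+\langle E^*h,z-c\rangle>0\qquad(z\in Z).$$
Whether or not $Z$ is empty, the set $\Pi\cap\{G^*h\}^\perp$ therefore contains $\Gamma$ and has no point within distance $t$ of $c$. So the new centre $c^+$ exists, and $\Gamma\subset D(z_0,c^+)$. Since $c^+\in D(z_0,c)$, (6) gives
$$\|c^+-z_0\|^2\ge\|c-z_0\|^2+t^2.$$
Hence the sum of $t^2$ over all rounds of type (d) is at most $R^2$.

*Step 2: the radii.* A round of type (d) increases $t^2$ by $3t^2$. Every other round decreases it by $\frac34t^2$. Thus $t^2\le t_0^2+3R^2$ at all times, and the sum of $t^2$ over the other rounds is at most $\frac43(t_0^2+3R^2)$. Consequently,
$$t\le\Lambda\ \text{ at all times},\qquad\sum_{\text{all rounds}}t^2\le\Lambda^2.\tag{15}$$

*Step 3: the deflations.* In case (b), the vector $Gu-g(u)=E(u-c)$ has norm greater than $\varepsilon$. So both vectors of the pair are nonzero, and after normalization
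$$\langle Kv,w\rangle=\frac{\|E(u-c)\|}{\|P_{V^\perp}(u-c)\|}>\frac\varepsilon t.$$
In case (c), similarly,
$$\langle Kv,w\rangle=\frac{\|E^*h\|}{\|P_{W^\perp}h\|}>\frac\varepsilon t.$$
In both cases $v\perp V$ and $w\perp W$. By the update rule, every later pair $(v',w')$ satisfies $v'\perp v,K^*w$ and $w'\perp w,Kv$. Lemma 2.2 therefore applies to any finite family of these pairs. It shows that at most $m$ deflations have $\langle Kv,w\rangle>\sigma_{m+1}(K)$.

*Step 4: counting.* Fix $k$ and $m$. Consider any finite initial segment of rounds that does not go beyond the output of $z_k$. In these rounds $\varepsilon\ge\varepsilon_k$.

Apart from at most $m$ exceptions, each deflation satisfies $\varepsilon_k<\sigma_{m+1}(K)\,t$. By (15), the number of deflations is thus at most $m+\sigma_{m+1}(K)^2\Lambda^2/\varepsilon_k^2$. There are at most $k$ rounds of type (a). This bounds the number of halvings of $t$. By (15) again, the number of doublings exceeds the number of halvings by at most $\log_2(\Lambda/t_0)$. Hence $z_k$ is eventually output, and (14) holds.

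A round computes $Kc$, one of $Ku$ and $K^*h$, and possibly $Kv$, $K^*w$, $KK^*w$ and $K^*Kv$. This makes at most six applications. The bound on sweeps follows from (15).

Finally, (15) gives $t\to0$. Each output satisfies $\|z_k-z_0\|\le R+t$, where $t$ is the radius of its round. Lemma 2.4 gives $z_k\to z^*$. $\square$

For the lower bounds, take $H_1=H_2=H_3=\ell_2$, $p=r=1$, $B=0$, $T_1=I$ and $z_0=0$, and write $U=U_1$. A *deterministic method* evaluates $U$, $A$ and $A^*$ at points that depend arbitrarily on the earlier answers, and then returns a point $z=(x,y)$. Its total number of evaluations is bounded in advance, but the bound may be arbitrarily large.

**Theorem 3.7.** *Let $s_1\ge s_2\ge\dots>0$, $R>0$ and $N\ge1$. Consider a deterministic method that evaluates $A^*$ fewer than $N$ times. In each of the following cases there is a solvable problem with $\sigma_j(G)\le s_j$ for all $j$ and $\operatorname{dist}(z_0,\Gamma)\le R$ that has the stated properties.*

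*(i) Given $\varepsilon,\delta>0$ with $2\varepsilon/\Phi_N(s)+\delta\sqrt{2N}<R$, the mapping $U$ is quasi-nonexpansive, $U-I$ is demiclosed at the origin, and the output satisfies*
$$\rho(z)>\delta\qquad\text{or}\qquad\|Gz\|\ge\varepsilon.$$

*(ii) The mapping $U$ is the projection onto a hyperplane, and the output satisfies*
$$\rho(z)>\tfrac R2\sqrt{\Psi_{N+1}(s)/s_1}\qquad\text{or}\qquad\|Gz\|\ge\tfrac14R\,\Psi_{N+1}(s).$$

*Proof.* We construct
$$Ax=\sum_{j=1}^Ns_j\langle x,g_j\rangle w_j$$
while the method runs. Call a unit vector *fresh* if it is orthogonal to all previously chosen vectors and to all query points so far in its space.

Stage $j$ consists of the queries after the $(j-1)$th call to $A^*$, up to and including the $j$th. We choose a fresh $w_j\in H_3$ at the start of stage $j$, and a fresh $f_j\in H_1$ just before answering the $j$th call to $A^*$. The output $x$ is treated as a last query to $U$. After it, all remaining vectors are chosen fresh.

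In both constructions, $g_j$ is a fixed combination of $f_j$ and of one vector available at the start of stage $j$. Both are orthogonal to all queries of earlier stages. A query $x$ in stage $j$ is therefore orthogonal to $f_j$ and to every $g_i$ with $i>j$. The query to $A^*$ that ends stage $j$ is orthogonal to every $w_i$ with $i>j$. So every call to $A$ or $A^*$ can be answered from the vectors already chosen, consistently with the final operator.

(i) Fix a unit vector $a_0\in H_1$ at the outset. At the start of stage $j$, also choose a fresh $a_j\in H_1$. Put
$$g_j=\frac{a_j-f_j}{\sqrt2},\qquad c_j=\frac{\sqrt2\,\varepsilon}{s_j}+\delta.$$
The $g_j$ are orthonormal, so the nonzero singular values of $G$ are $s_1,\dots,s_N$. By Minkowski's inequality and the hypothesis, $2\sum_{j\le N}c_j^2<R^2$. Start with an interval $\Delta=[0,\tau]$, where $\tau>0$ and $\tau^2+2\sum_jc_j^2\le R^2$.

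A repeated query to $U$ receives its earlier answer. At a new query $x$ in stage $j$, first shrink $\Delta$ to a nondegenerate closed subinterval that does not contain $\langle x,a_0\rangle$. Then answer as follows.

- If $\langle x,a_j\rangle<c_j-\delta$, let $Ux$ be the projection of $x$ onto $\{u:\langle u,a_j\rangle\ge c_j\}$. Then $\|Ux-x\|>\delta$.
- Otherwise, let $Ux$ be the projection of $x$ onto $\{u:\langle u,a_0\rangle\in\Delta\}$. Then $Ux\ne x$. Since $x\perp f_j$, we also have $\|Ax\|\ge s_j\langle x,a_j\rangle/\sqrt2\ge\varepsilon$.

Every queried point, and in particular the output, thus satisfies one of the two asserted inequalities.

With the final interval $\Delta$, put
$$C=\{u:\langle u,a_0\rangle\in\Delta,\ \langle u,a_j\rangle\ge c_j\ \ (1\le j\le N)\},$$
and define $U=P_C$ at all points that were not queried. The queried points lie outside $C$ and are not fixed, so $F(U)=C$. Every value $Ux$ is the projection of $x$ onto a closed convex set containing $C$. Hence $U$ is quasi-nonexpansive.

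If $Ux_n-x_n\to0$, then $x_n$ eventually avoids the finitely many queried points. Demiclosedness of $U-I$ therefore follows from that of $P_C-I$. Finally, for $\theta\in\Delta$, the point $\theta a_0+\sum_jc_j(a_j+f_j)$ lies in $C\cap\ker A$ and has norm at most $R$.

(ii) Fix a unit vector $f_0$ at the outset. Write $\Psi=\Psi_{N+1}(s)$ and put
$$\beta_j=R\sqrt{\Psi/s_{j+1}}\quad(0\le j\le N),\qquad g_j=\frac12\Big(f_{j-1}-\frac{\beta_{j-1}}{\beta_j}f_j\Big).$$
Let $U$ be the projection onto $\{u:\langle u,f_0\rangle=\beta_0\}$.

Since $\beta_{j-1}\le\beta_j$, the map $x\mapsto(\langle x,g_j\rangle)_{j\le N}$ has norm at most one. Truncating the sum that defines $A$ then gives $\sigma_j(G)\le s_j$. The point $\sum_{j=0}^N\beta_jf_j$ lies in $F(U)\cap\ker A$ and has norm $R$.

The output $x$ is orthogonal to $f_N$. If $\rho(z)\le\beta_0/2$, telescoping and the Cauchy–Schwarz inequality give
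$$\frac12\le\frac{\langle x,f_0\rangle}{\beta_0}=\sum_{j=1}^N\frac{2\langle x,g_j\rangle}{\beta_{j-1}}\le2\|Ax\|\Big(\sum_{j=1}^N\frac1{s_j^2\beta_{j-1}^2}\Big)^{1/2}\le\frac{2\|Ax\|}{R\Psi}.\qquad\square$$

**Remark 3.8.** (Optimality) Let $\delta<R/\sqrt{8N}$. By Theorem 3.7(i), fewer than $N$ adjoint evaluations cannot guarantee both $\rho(z)\le\delta$ and $\|Gz\|<R\Phi_N(s)/4$. Algorithm 1 with $\delta_1=\dots=\delta_N=\delta$ guarantees $\rho(z)\le\delta$ and $\|Gz\|\le R\Phi_N(s)$ with at most $2N$ adjoint evaluations, and it does so without knowing $s$. In the same way, Theorem 3.7(ii) matches Theorem 3.5 for small tolerances.

For $B=I$, use the construction in (i) with $T_1=0$, so that $\rho(z)\le\delta$ implies $\|y\|\le\delta$. Suppose that fewer than $N$ adjoint evaluations guarantee $\|Ax-y\|\le\varepsilon$ and $\rho(z)\le\delta<\min\{\varepsilon,R/\sqrt{8N}\}$ whenever $\sigma_j(A)\le s_j$ and $\operatorname{dist}(z_0,\Gamma)\le R$. Then $\|Ax\|<2\varepsilon$, and (i) forces $R\Phi_N(s)\le8\varepsilon$. Since $\Phi_N(s)\ge s_N/\sqrt N$, the choice $m=N-1$ gives
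$$\min_{m\ge0}\big(m+s_{m+1}^2R^2/\varepsilon^2\big)\le65N.$$
Thus, for $t_0\le R$ and small fixed-point tolerances, the first term of (14) has the optimal order.

**Remark 3.9.** (Relationship to the work of Zhao and He) Theorem 3.4 makes the same assumptions on the problem as [20, Theorem 3.3]. It gives strong convergence and the estimate (4), at the price of growing storage. The rates concern the residuals. We claim no rate for $\|z_k-z^*\|$.

Estimate (4) fails for iteration (2). Take $H_1=H_2=\mathbb R$, $Ax=(x,0)$, $By=(0,2y)$, $U_1=T_1=I$, $\gamma_k=\tau_k$ and $x_0y_0\ne0$. Then $\tau_k\in(\frac14,1)$, $x_{k+1}=(1-\tau_k)x_k$ and $y_{k+1}=(1-4\tau_k)y_k$, so no residual vanishes. Since $G$ has rank two, (4) allows at most two nonzero residuals.

We close with three applications. In each, the problem is assumed to have a solution, and $\alpha>0$.

*Multiple-set split feasibility.* Take $U_i=P_{C_i}$ and $T_j=P_{Q_j}$ for closed convex sets $C_i,Q_j$, and suppose that $\sigma_j(A)+\sigma_j(B)=O(j^{-\alpha})$. The averages $(\bar x_N,\bar y_N)$ over $J=\{N+1,\dots,2N\}$ converge strongly to the nearest solution. They are within $\delta_N$ of every $C_i$ and $Q_j$, respectively, and
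$$\|A\bar x_N-B\bar y_N\|=O(N^{-1-\alpha}).$$

*Zeros of maximal monotone operators.* Resolvents are nonexpansive. For the same $A$ and $B$, strong convergence and the rate $O(N^{-1-\alpha})$ therefore also hold when $x$ and $y$ must be common zeros of two finite families of maximal monotone operators. The resolvent residuals are at most $(2R\delta_N+\delta_N^2)^{1/2}$.

*The problem of Censor and Segal.* Let $B=I$ and $\sigma_j(A)=O(j^{-\alpha})$, with mappings as in Theorem 3.4. Algorithm 2 with $\varepsilon_k=\delta_k=2^{-k}$ converges strongly. It brings both residuals below $\varepsilon$ after $O(\varepsilon^{-2/(1+2\alpha)})$ applications of $A$ and $A^*$ and $O(\varepsilon^{-2})$ sweeps. Estimate (3) gives $O(\varepsilon^{-2})$ applications.

## References

[1] O. Axelsson, G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, Numer. Math. 48 (1986) 499–523.

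[2] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001) 248–264.

[3] A. Cegielski, S. Reich, R. Zalas, Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators, Optimization 69 (2020) 605–636.

[4] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221–239.

[5] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009) 587–600.

[6] E.J. Craig, The N-step iteration procedures, J. Math. and Phys. 34 (1955) 64–73.

[7] W.G. Dotson Jr., Fixed points of quasi-nonexpansive mappings, J. Aust. Math. Soc. 13 (1972) 167–170.

[8] G. Golub, W. Kahan, Calculating the singular values and pseudo-inverse of a matrix, J. SIAM Ser. B Numer. Anal. 2 (1965) 205–224.

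[9] Y. Haugazeau, Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes, Thèse, Université de Paris, 1968.

[10] G.H. Hardy, J.E. Littlewood, G. Pólya, Inequalities, 2nd ed., Cambridge University Press, 1952 (for the power mean and rearrangement inequalities).

[11] I. Karmarkar, L. O'Carroll, A. Sidford, Solving zero-sum games with fewer matrix-vector products, Proc. IEEE FOCS, 2025.

[12] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Problems 28 (2012) 085004.

[13] A. Moudafi, Alternating CQ-algorithm for convex feasibility and split fixed-point problems, J. Nonlinear Convex Anal. 15 (2014) 809–818.

[14] C. Musco, C. Musco, Randomized block Krylov methods for stronger and faster approximate singular value decomposition, Adv. Neural Inf. Process. Syst. 28 (2015).

[15] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

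[16] F. Schöpfer, T. Schuster, A.K. Louis, Metric and Bregman projections onto affine subspaces and their computation via sequential subspace optimization methods, J. Inverse Ill-Posed Probl. 16 (2008) 479–506.

[17] D. Tian, L. Jiang, L. Shi, R. Chen, Split equality fixed point problems of quasi-nonexpansive operators in Hilbert spaces, J. Nonlinear Funct. Anal. (2019).

[18] R. Winther, Some superlinear convergence results for the conjugate gradient method, SIAM J. Numer. Anal. 17 (1980) 14–17.

[19] T. Xu, L. Shi, Multiple-sets split feasibility problem and split equality fixed point problem for firmly quasi-nonexpansive or nonexpansive mappings, J. Inequal. Appl. 2021, Article 120.

[20] J. Zhao, S. He, Solving the general split common fixed-point problem of quasi-nonexpansive mappings without prior knowledge of operator norms, Filomat 31 (2017) 559–573.

[21] J. Zhao, H. Zhang, Solving split common fixed-point problem of firmly quasi-nonexpansive mappings without prior knowledge of operators norms, Abstr. Appl. Anal. 2014, Article ID 389689.

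[22] L. Zhou, H.F. Walker, Residual smoothing techniques for iterative methods, SIAM J. Sci. Comput. 15 (1994) 297–312.
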